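# Gaussian Index Distribution of Sparse Random Matrices at All but Countably Many Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the index (the number of negative eigenvalues) of $M=J-E$, where $J$ is the weighted adjacency matrix of an Erdős–Rényi graph with $N$ vertices and fixed mean degree $c>0$. The edge weights are i.i.d., real and nonzero, with an arbitrary law. For every energy $E$ outside an explicit countable set, the variance of the index is asymptotic to a positive multiple of $N$, and its distribution obeys a Gaussian local limit theorem. For the plain adjacency matrix the excluded energies are the totally real algebraic integers. For weights without atoms only $E=0$ is excluded. At all other energies this proves, for Erdős–Rényi graphs, the Gaussian law predicted by Metz and Stariolo. The proof needs neither diagonal disorder nor localization. It uses the small trees hanging from the graph to imitate a Cauchy potential.

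## I. INTRODUCTION

Random matrices enter the theory of classical disordered systems as models of the Hessian of the energy. The index of the Hessian counts the unstable directions, and its distribution shows how much this number varies between samples. Cavagna, Garrahan and Giardina [1] studied $M=J-E$ with $J$ in the Gaussian Orthogonal Ensemble. Using replicas, they found a Gaussian index distribution with variance $\pi^{-2}\log N$. The corresponding central limit theorem is now rigorous [2]. They also stressed that physical Hessians seldom belong to a classical ensemble.

One basic feature missing from that ensemble is finite connectivity. We therefore consider the diluted matrix
$$
J_{ij}=J_{ji}=\xi_{ij}w_{ij}\quad(i<j),\qquad J_{ii}=0 .
$$
The $\xi_{ij}$ are Bernoulli variables of mean $c/N$, the weights $w_{ij}$ have a fixed law $\mu$ on $\mathbb R\setminus\{0\}$, and all are independent. We write $\mathcal I$ for the index of $J-E$ and $P(K;E)=\mathbb P(\mathcal I=K)$.

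Metz and Stariolo [3] carried the question of [1] over to this model. Their replica calculation gives a variance linear in $N$ for $E\ne0$, and from numerical data they proposed a Gaussian form for $P(K;E)$. Later work in physics is reviewed in [4].

The rigorous results known to us stop short of the index. At fixed $c$ there are central limit theorems for smooth linear statistics [5,6] and for the rank of the adjacency matrix [7]. Gaussian fluctuations of the counting function are known when the mean degree grows like a power of $N$ [8], and for one-dimensional random operators [9].

The difficulty is that fluctuations of order $\sqrt N$ are sensitive to the spectrum within $N^{-1/2}$ of $E$. Local laws on such scales assume a diverging mean degree (see [10] for a recent example). At fixed $c$ the limiting spectrum of the adjacency matrix has a dense set of atoms [11], and for large $c$ it also has an absolutely continuous part [12].

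Call $E$ **regular** if, for every finite graph with i.i.d. weights of law $\mu$, it is almost surely not an eigenvalue. There are countably many finite graphs, so all but countably many energies are regular. Zero never is. Two cases are explicit.

* If $\mu$ has no atoms, as for Gaussian weights, every $E\neq0$ is regular. Indeed, $\det(J-E)$ is a nonzero polynomial in the weights.
* If $w\equiv1$, the non-regular energies are the totally real algebraic integers [11]. These are exactly the atoms of the limiting spectrum.

**Theorem 1.** *Let $c>0$, let $\mu$ be any law on $\mathbb R\setminus\{0\}$, and let $E$ be regular. Then $N^{-1}\operatorname{Var}\mathcal I$ converges to a constant $\Delta\in(0,\infty)$, given by (13), and*
$$
\sup_{K\in\mathbb Z}\left|\sqrt N\,P(K;E)-\frac1{\sqrt{2\pi\Delta}}\exp\left(-\frac{(K-\mathbb E\mathcal I)^2}{2\Delta N}\right)\right|\longrightarrow0 . \tag{1}
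$$
*The indices at finitely many regular energies, centered and divided by $\sqrt N$, converge jointly to a Gaussian vector.*

By Scheffé's lemma, (1) also gives a Gaussian approximation in total variation. The same proof shows that the cavity equation holds on the real axis, with no averaging over the energy.

**Theorem 2.** *Under the same assumptions, $[(J-E)^{-1}]_{11}$ converges in law to a finite nonzero real variable $X$. It satisfies*
$$
X\overset{d}{=}-\Big(E+\sum_{i=1}^{n}w_i^2X_i\Big)^{-1},
$$
*where $n$ is Poisson of mean $c$, the $w_i$ have law $\mu$, the $X_i$ are copies of $X$, and all are independent.*

Our starting point is Lloyd's observation [13] that averaging over a Cauchy potential amounts to an imaginary shift of the energy (see also [14]). A related fact is that the mean index is a harmonic function of suitable deformations of a Cauchy potential. Its gradient gives the local quantities that drive the fluctuations, and harmonicity controls this gradient by the function itself.

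Our matrix has no random potential. However, a finite tree hanging from a vertex acts as one, and rarer trees approximate the Cauchy law more accurately. We sum the errors over dyadic scales, as in Campanato's approach to elliptic regularity.

Section II contains the harmonicity calculation, and Sec. III proves both theorems. Section IV applies them to a diluted spin glass, and Sec. V states what remains open. Two lemmas on trees are proved in the appendices.

## II. A PRELIMINARY CALCULATION

Let $\mathbb H$ be the open upper half-plane. For $\zeta\in\overline{\mathbb H}$, let $\Gamma_\zeta$ be the Cauchy law with center $\operatorname{Re}\zeta$ and width $\operatorname{Im}\zeta$, and put $\Gamma=\Gamma_i$. This law is the harmonic measure seen from $\zeta$, and $\Gamma_\zeta*\Gamma_{\zeta'}=\Gamma_{\zeta+\zeta'}$. We identify $\mathbb R\cup\{\infty\}$ with the unit circle through
$$
b(x)=\frac{x-i}{x+i}.
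$$
Then $\int b^m\,d\Gamma_\zeta=b(\zeta)^m$ for $m\ge1$.

Let $H$ be a real symmetric matrix indexed by a set $B$ with $|B|\le N$. For $z\in\mathbb H$ and $v\in\overline{\mathbb H}^B$, define with the principal logarithm
$$
\Phi=\operatorname{Tr}\log(z-H+\operatorname{diag}v),\qquad \mathcal I_z(H,v)=|B|-\frac1\pi\operatorname{Im}\Phi .
$$
Let $\sigma_j\in\mathbb H$ be the reciprocal of the $j$-th diagonal entry of $(z-H+\operatorname{diag}v)^{-1}$. A superscript $(j)$ means that the index $j$ is deleted.

Schur's formula gives $\Phi-\Phi^{(j)}=\log\sigma_j$, the branch being fixed by continuity from diagonal $H$. Hence
$$
\mathcal I_z-\mathcal I_z^{(j)}=\Gamma_{\sigma_j}(0,\infty)\in[0,1]. \tag{2}
$$
Adding $t$ to $v_j$ adds $t$ to $\sigma_j$ and leaves $\Phi^{(j)}$ unchanged.

For real $v$ we have $\mathcal I_z=\sum_\lambda\Gamma_z(\lambda,\infty)$, summed over the eigenvalues of $H-\operatorname{diag}v$. Thus $\mathcal I_z(J):=\mathcal I_z(J,0)$ is a smoothed index. We will compare the two points
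$$
z=E+\sqrt\epsilon+i\epsilon,\qquad z'=E+i\epsilon',\qquad 0<\epsilon'\le\epsilon . \tag{3}
$$
A sample of $\Gamma_z$ falls below an independent sample of $\Gamma_{z'}$ with probability at most $\sqrt\epsilon$. For these points, therefore,
$$
\mathcal I_z(H,v)\ge \mathcal I_{z'}(H,v)-\sqrt\epsilon\,|B|\qquad(v\text{ real}). \tag{4}
$$

We now make $v$ random. Fix $U\subset B$ and an integer $m\ge1$. A *setting* is a pair $(\zeta,\nu)$, where $\zeta\in\mathbb H$ is the spectral parameter and $\nu$ is a finite measure on $\overline{\mathbb H}$ with $\int\log(1+|t|)\,d\nu<\infty$. Independently for each $j\in U$, let $v_j$ be the sum of the points of a Poisson process of intensity $\nu$. Put $v_j=0$ outside $U$. The distance between two settings is
$$
d=\frac1N\sum_{j\in U}\left|\mathbb E_1\,b(\sigma_j)^m-\mathbb E_2\,b(\sigma_j)^m\right| .
$$

Let $h=(b^m)'/(2\pi m)$. On the real line $\int h=0$, and $|h|$ is the density of $\Gamma$. Suppose $\nu\ge r\Gamma$, and choose complex numbers $s_j$ of modulus one. For complex $|a|<r$, replace the intensity at $j$ by the positive measure $\nu+\operatorname{Re}(as_jh(t))\,dt$, and set
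$$
u(a)=N^{-1}\,\mathbb E\,\mathcal I_\zeta(H,v).
$$
The value $u(0)$ is defined for every setting. For a signed measure $\delta$ of total mass zero, put
$$
\hat\delta=\int\Gamma_t\,\delta(dt),\qquad \|\delta\|=\sup_x|\hat\delta(x,\infty)| .
$$

**Lemma 1.** *Let $u_1,u_2$ belong to two settings, with the same $s_j$.*

*(a) If $\zeta_1=\zeta_2$ and $\nu_1,\nu_2$ have equal mass, then $|u_1-u_2|\le\|\nu_1-\nu_2\|$ wherever both are defined.*

*(b) Let $\nu_1,\nu_2\ge r\Gamma$. Suppose that, for every choice of the $s_j$, we have $u_1-u_2\ge-\kappa$ on $|a|<r$ and $u_1(0)-u_2(0)\le\kappa$. Then $d\le8\pi m\kappa/r$.*

*Proof.* Move the intensities in directions $\delta_j$ of mass zero. Differentiating the Poisson series, the derivative of $\mathbb EF(v)$ is
$$
\sum_j\int\mathbb E\,[F(v+te_j)-F(v)]\,\delta_j(dt).
$$
The logarithmic moment justifies this for $F=\Phi$. For $F=\mathcal I_\zeta$, equation (2) turns it into
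$$
\sum_{j\in U}\mathbb E\int\hat\delta_j(-x,\infty)\,\Gamma_{\sigma_j}(dx). \tag{5}
$$
Integrating (5) along a segment proves (a).

For $F=\Phi$ we obtain
$$
\partial_a\,\mathbb E\Phi=\frac12\sum_js_j\,\mathbb E\int_{\mathbb R}\log(\sigma_j+t)\,h(t)\,dt=0 .
$$
The integral vanishes because the integrand is holomorphic in $\mathbb H$ and is $O(|t|^{-2}\log|t|)$ at infinity. So $\mathbb E\Phi$ is antiholomorphic in $a$, and $u$ is harmonic.

Next, $\int_{-x}^\infty h=(1-\overline{b(x)}^{\,m})/(2\pi m)$ for real $x$. By (5), the derivative of $u$ at $0$ in the real direction is
$$
\frac1{2\pi mN}\operatorname{Re}\sum_{j\in U}s_j\left(1-\overline{\mathbb E\,b(\sigma_j)^m}\right).
$$
Choose the $s_j$ so that this derivative of $u_1-u_2$ equals $d/(2\pi m)$. The function $u_1-u_2+\kappa$ is nonnegative and harmonic on the disc, and at most $2\kappa$ at its center. By Harnack's inequality its gradient there is at most $4\kappa/r$. This proves (b). ∎

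The norm in (a) can be small even when one measure is atomic and the other has a density. This is why the lemma applies to purely discrete disorder.

## III. THE INDEX DISTRIBUTION

Fix $c$, $\mu$ and a regular $E$. Constants $C$ may depend on these.

### A. Trees

Let $\mathcal T$ be the Galton–Watson tree with Poisson($c$) offspring and i.i.d. weights of law $\mu$. We use the following standard facts [15,16]. The weighted adjacency operator of $\mathcal T$ is almost surely essentially self-adjoint. For $\zeta\in\mathbb H$, its resolvent at the root satisfies
$$
g(\zeta)=-\Big(\zeta+\sum_{i=1}^nw_i^2g_i(\zeta)\Big)^{-1}, \tag{6}
$$
where the $g_i$ belong to the subtrees of the children. The resolvents of the balls around the root converge to $g(\zeta)$. Each ball around vertex $1$ of our graph converges in total variation to the corresponding ball of $\mathcal T$, and jointly $[(J-\zeta)^{-1}]_{11}\to g(\zeta)$ in law. In particular, the mean spectral measures converge.

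We also use a consequence of the Efron–Stein inequality. If a function of the graph changes by at most $C$ when one entry is altered, its variance is $O(N)$. Indeed, resampling alters a given entry with probability at most $2c/N$.

A *branch* is a finite rooted tree $T$ with one extra edge at its root, the stem, of weight $w$. Its *shift* is $t(\zeta)=w^2g_T(\zeta)$, where $g_T$ is the resolvent of $T$ at the root. By Schur's formula, attaching the stem to a vertex $j$ acts on the rest of the graph by adding $t(\zeta)$ to $v_j$.

Fix $w_0\neq0$ such that $\mu[w_0-\delta,w_0+\delta]\ge\delta/C$ for all $\delta\le1$. By differentiation of measures, $\mu$-almost every point has this property for some $C$.

**Lemma 2.** *Divide $\mathbb R$ into $q\ge2$ intervals of equal $\Gamma$-measure. For each interval there is a branch with at most $C\sqrt q$ vertices and the following property. Whenever all its weights are within $1/(Cq)$ of $w_0$, the shift $t(E)$ lies in the interval, and $\Gamma_{t(\zeta)}$ gives the interval mass at least $1-Cq|\zeta-E|$ for all $\zeta\in\mathbb H$.*

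**Lemma 3.** *For regular $E$,*
$$
\lim_{\Lambda\to\infty}\ \limsup_{\zeta\to E,\ \zeta\in\mathbb H}\ \mathbb P\left(|g(\zeta)|\notin[\Lambda^{-1},\Lambda]\right)=0 .
$$

The proofs are in Appendices A and B. Lemma 3 implies that the limiting spectrum has no atom at $E$, since an atom would make $g(E+i\epsilon)$ diverge with positive probability. With $z$ as in (3), it follows that
$$
\lim_{\epsilon\to0}\limsup_{N\to\infty}N^{-1}\,\mathbb E\,|\mathcal I_z(J)-\mathcal I|=0 . \tag{7}
$$
Our main task is to improve this estimate on the scale $N$ to an estimate of the fluctuations on the scale $\sqrt N$.

### B. From complex to real energy

Write $\sigma_j(\zeta)=-1/[(J-\zeta)^{-1}]_{jj}$. By regularity, $\sigma_j(E)$ is almost surely finite and nonzero. Let $\mathcal F_k$ be generated by the entries $J_{ij}$ with $i,j\le k$.

**Proposition 4.** *For $0<\alpha<1/2$, $m\ge1$ and $z$ as in (3),*
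$$
\lim_{\epsilon\to0}\limsup_{N\to\infty}\ \max_{\alpha N\le k\le(1-\alpha)N}\mathbb E\Big|\mathbb E\big[b(\sigma_k(z))^m-b(\sigma_k(E))^m\,\big|\,\mathcal F_k\big]\Big|=0 .
$$

*Proof.* Constants may now depend on $\alpha$ and $m$ as well. Let $U=\{1,\dots,k\}$ and let $W$ be its complement. We first fix a large integer $\ell_0$, then take $\epsilon$ small, then $N$ large, and finally $\epsilon'$ small.

*Step 1: a reservoir of branches.* For $\ell_0\le\ell\le L:=\lceil\frac32\log_2N\rceil$, put
$$
q_\ell=\lceil\ell^{3/2}\rceil,\qquad N_\ell=\lceil N2^{-\ell/2}\rceil,\qquad p_\ell=\frac{k\,2^{-\ell}}{q_\ell N_\ell},\qquad\theta_\ell=e^{-C\ell^{3/4}\log\ell},
$$
with $C$ large. A *slot* of level $\ell$ is one of the $q_\ell$ branches supplied by Lemma 2. It has $O(\ell^{3/4})$ vertices.

Reveal the unweighted graph on $W$. The expected number of its components isomorphic to a given tree with $n\le\log N$ vertices is at least
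$$
\binom{|W|}{n}\Big(\frac cN\Big)^{n-1}\Big(1-\frac cN\Big)^{nN}\ge Ne^{-Cn\log(2n)} .
$$
The variance is $O(N)$, while $\theta_L=N^{-o(1)}$. So with probability $1-o(1)$, for every $\ell$, the tree of each slot of level $\ell$ occurs at least $\theta_\ell N$ times.

For large $\ell_0$ we have $\sum_{l\ge\ell}q_l2^{-l/3}\le\theta_\ell$. Working down from level $L$, we can therefore assign $\lfloor N2^{-\ell/3}\rfloor$ components to every slot of level $\ell$, using none twice. Root them as their slots prescribe.

The *decoration* of a component consists of its internal weights and its weighted edges to $U$. Decorations are independent. Let $Q$ be the following law for a decoration:

* With probability $p_\ell$ there is exactly one edge to $U$, from the root to a uniform vertex. Otherwise there is none.
* All weights are drawn from $\mu$ conditioned on the window of Lemma 2.

The true law dominates $\theta_\ell Q$. Indeed, each of the two edge patterns has probability at least $e^{-C\ell^{3/4}}$, and each weight falls in the window with probability at least $1/(Cq_\ell)$. We may thus generate a decoration by tossing a coin of bias $\theta_\ell$, using $Q$ on heads and the residual law on tails.

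With probability $1-o(1)$ every slot receives at least $N_\ell$ heads. Call its first $N_\ell$ such components *free*. Let $\mathcal G\supset\mathcal F_k$ be generated by everything except the decorations of the free components. In Steps 2–4 we condition on $\mathcal G$, on the event that the construction succeeds.

*Step 2: reduction to Sec. II.* Let $B$ be the set of vertices outside the free components, and let $H$ be the restriction of $J$ to $B$. Let $v_j$ be the sum of the shifts of the free branches attached to $j$. By Schur's formula, $\sigma_j(\zeta)$ is the $\sigma_j$ of $(H,v)$, and
$$
\mathcal I_\zeta(J)=\mathcal I_\zeta(H,v)+\sum_{T\text{ free}}\mathcal I_\zeta(T).
$$

The number of attached branches in a slot is binomial with parameters $N_\ell,p_\ell$. Replace it by a Poisson variable of the same mean. This costs at most $p_\ell$ in total variation [17], hence at most $4\cdot2^{-\ell_0/2}$ over all slots. It also changes the mean of $\mathcal I_\zeta(H,v)$ by only $O(\sqrt N)$. Indeed, one branch changes this quantity by at most $1$, and the standard deviations of the counts sum to $O(\sqrt N)$.

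Let $\omega_\ell^\zeta$ be the law of the shift $t(\zeta)$ in a uniformly chosen slot of level $\ell$. For $\ell_0\le\ell\le L+1$, define the settings
$$
S_\ell^\zeta=\Big(\zeta,\ \sum_{l=\ell_0}^{\ell-1}2^{-l}\omega_l^\zeta+\sum_{l=\ell}^{L}2^{-l}\,\Gamma\Big),
$$
with associated functions $u_\ell^\zeta$. The Poisson model just obtained is $S_{L+1}^\zeta$. Therefore
$$
\frac1N\sum_{j\in U}\Big|\mathbb E\big[b(\sigma_j(z))^m-b(\sigma_j(z'))^m\,\big|\,\mathcal G\big]\Big|\le d(S^z_{L+1},S^{z'}_{L+1})+C2^{-\ell_0/2}. \tag{8}
$$
Put $R=N^{-1}\mathbb E[\,|\mathcal I_z(J)-\mathcal I_{z'}(J)|\mid\mathcal G]$. Applying (4) to the free trees gives
$$
u^z_{L+1}(0)-u^{z'}_{L+1}(0)\le R+\sqrt\epsilon+CN^{-1/2}. \tag{9}
$$

*Step 3: replacing branches by Cauchy variables.* Put $\ell_z=\lceil2\log_2(1/\epsilon)\rceil$ and $\ell_{z'}=L$. For $\zeta\in\{z,z'\}$ and $\ell<\ell_\zeta$, Lemma 2 and our order of limits give
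$$
\|\omega^\zeta_\ell-\Gamma\|\le q_\ell^{-1}+Cq_\ell|\zeta-E|\le2\ell^{-3/2}.
$$
The intensities of $S^\zeta_\ell$ and $S^\zeta_{\ell+1}$ both dominate $2^{-\ell-1}\Gamma$, and they differ by $2^{-\ell}(\omega_\ell^\zeta-\Gamma)$. The two parts of Lemma 1 now yield
$$
|u^\zeta_\ell-u^\zeta_{\ell+1}|\le2^{1-\ell}\ell^{-3/2},\qquad d(S^\zeta_\ell,S^\zeta_{\ell+1})\le C\ell^{-3/2}.
$$
The second bound is summable in $\ell$.

It remains to compare $S^\zeta_{\ell_\zeta}$ with $S^\zeta_{L+1}$. Their potentials can be coupled to differ at no more than $N2^{1-\ell_\zeta}$ sites on average. For $\zeta=z'$ they then coincide except with probability $O(N^{-1/2})$.

For $\zeta=z$ we use a rank bound. Changing $n$ sites changes the inverse of $z-H+\operatorname{diag}v$ by a matrix of rank at most $n$ and norm at most $2/\epsilon$. The changes of its diagonal entries thus sum in modulus to at most $2n/\epsilon$. Since $b(\sigma)$ is a $2$-Lipschitz function of $1/\sigma$ for $\sigma\in\mathbb H$, the distance is $O(\epsilon)$.

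Adding these estimates, for both values of $\zeta$,
$$
\begin{aligned}
d(S^\zeta_{\ell_0},S^\zeta_{L+1})&\le C(\ell_0^{-1/2}+\epsilon+N^{-1/2}),\\
|u^\zeta_{\ell_0}(0)-u^\zeta_{L+1}(0)|&\le C(2^{-\ell_0}\ell_0^{-3/2}+\epsilon+N^{-1/2}).
\end{aligned} \tag{10}
$$

*Step 4: changing the energy.* The settings $S^z_{\ell_0}$ and $S^{z'}_{\ell_0}$ have the same intensity. It is carried by $\mathbb R$ and dominates $2^{-\ell_0}\Gamma$. By (4), $u^z_{\ell_0}-u^{z'}_{\ell_0}\ge-\sqrt\epsilon$ on the whole disc. Equations (9) and (10) bound this difference from above at the center. Lemma 1(b) gives
$$
d(S^z_{\ell_0},S^{z'}_{\ell_0})\le C\ell_0^{-3/2}+C2^{\ell_0}(R+\sqrt\epsilon+N^{-1/2}). \tag{11}
$$

Insert (10) and (11) in (8), take expectations, and let $\epsilon'\to0$. By Jensen's inequality we may replace $\mathcal G$ by $\mathcal F_k$. The $k\ge\alpha N$ terms on the left then have equal expectations, by symmetry. By (7), $\mathbb ER$ vanishes as $N\to\infty$ and then $\epsilon\to0$. The upper limit in the proposition is therefore at most $C\ell_0^{-1/2}$, and $\ell_0$ is arbitrary. ∎

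*Proof of Theorem 2.* Taking expectations in Proposition 4 gives
$$
\lim_{\epsilon\to0}\limsup_{N\to\infty}\left|\mathbb E\,b(\sigma_1(E))^m-\mathbb E\,b(-1/g(z))^m\right|=0 .
$$
The first term depends only on $N$ and the second only on $\epsilon$, so both converge to the same limit. These are Fourier coefficients of laws on the circle. Applying $x\mapsto-1/x$, we find that the law of $[(J-E)^{-1}]_{11}$ and the law $\mathbb E\,\Gamma_{g(z)}$ have a common limit. By Lemma 3 it has no mass at $0$ or $\infty$.

If $X_0\sim\Gamma_z$ and $X_i\sim\Gamma_{g_i(z)}$ are independent given the tree, then (6) gives $-(X_0+\sum w_i^2X_i)^{-1}\sim\Gamma_{g(z)}$. Letting $\epsilon\to0$ yields the stated equation. ∎

### C. Gaussian fluctuations

Put $D_k(z)=\Gamma_{\sigma_k(z)}(0,\infty)$ and $D_k(E)=\mathbf 1\{\sigma_k(E)>0\}$. The matrix with vertex $k$ deleted has the same conditional law given $\mathcal F_k$ as given $\mathcal F_{k-1}$. By (2), the $k$-th martingale increment of $\mathcal I_z(J)$ is therefore
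$$
Y_k-\mathbb E[Y_k\mid\mathcal F_{k-1}],\qquad Y_k=\mathbb E[D_k(z)\mid\mathcal F_k].
$$
The same formula holds for $\mathcal I$, with $D_k(E)$. Since $|D_k(z)-D_k(E)|\le1$,
$$
\operatorname{Var}(\mathcal I_z(J)-\mathcal I)\le\sum_{k=1}^N\mathbb E\,\big|\mathbb E[D_k(z)-D_k(E)\mid\mathcal F_k]\big| .
$$

Given $\delta>0$, choose real trigonometric polynomials $f_\pm$ in $b(x)$ with $f_-\le\mathbf 1_{(0,\infty)}\le f_+$. We require $f_+-f_-\le2$ everywhere and $f_+-f_-\le\delta$ for $\delta\le|x|\le1/\delta$. Proposition 4 applies to $f_\pm$. Each term with $\alpha N\le k\le(1-\alpha)N$ is thus at most
$$
\mathbb E\int(f_+-f_-)\,d\Gamma_{\sigma_k(z)}
$$
plus an error that vanishes as $N\to\infty$ and then $\epsilon\to0$. By Lemma 3, the upper limit of the displayed expectation tends to zero with $\delta$. As $\alpha$ is arbitrary,
$$
\lim_{\epsilon\to0}\limsup_{N\to\infty}N^{-1}\operatorname{Var}(\mathcal I_z(J)-\mathcal I)=0 . \tag{12}
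$$

The central limit theorem for $\mathcal I_z(J)$ at fixed $z$ is of the kind proved in [5,6]. We include a short argument that covers arbitrary weights. Retain each non-root vertex of $\mathcal T$ independently with probability $s$, and let $\mathcal T_s$ be the weighted cluster of the root. We claim that, when $k/N\to s\in(0,1)$,
$$
\operatorname{Var}(Y_k\mid\mathcal F_{k-1})\longrightarrow V_z(s):=\pi^{-2}\operatorname{Var}\big(\mathbb E[\arg g(z)\mid\mathcal T_s]\big)\quad\text{in }L^1 .
$$

Note that $D_k(z)=\pi^{-1}\arg[(J-z)^{-1}]_{kk}$. Up to an arbitrarily small $L^1$ error, we may replace it by a bounded function of a ball of fixed radius around $k$.

Take two copies of $\mathcal F_k$ that are independent given $\mathcal F_{k-1}$, and complete each to a full graph in two independent ways. The four balls around $k$ have tight sizes. With probability $1-o(1)$, two of them overlap only at $k$ or, for completions of the same copy, in the cluster of $k$ inside $\{1,\dots,k\}$. In the limit they form two independent pairs of trees, and the trees in each pair are independent given a common $\mathcal T_s$.

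It follows that $\mathbb E[Y_k\mid\mathcal F_{k-1}]$ and $\mathbb E[Y_k^2\mid\mathcal F_{k-1}]$ have vanishing variances. Their means converge to the first two moments of $\mathbb E[\pi^{-1}\arg g(z)\mid\mathcal T_s]$. This proves the claim.

The increments are bounded, so the martingale central limit theorem applies, with limiting variance $\int_0^1V_z(s)\,ds$. By (12), $N^{-1}\operatorname{Var}\mathcal I$ converges to
$$
\Delta=\lim_{\epsilon\to0}\frac1{\pi^2}\int_0^1\operatorname{Var}\Big(\mathbb E\big[\arg g(E+\sqrt\epsilon+i\epsilon)\,\big|\,\mathcal T_s\big]\Big)\,ds , \tag{13}
$$
and this limit exists. Moreover, $(\mathcal I-\mathbb E\mathcal I)/\sqrt N$ converges to a centered Gaussian of variance $\Delta$. The argument applies unchanged to linear combinations at several regular energies, which gives the joint convergence.

### D. Individual values of the index

We finish with a switching argument in the spirit of Röllin and Ross [18]. The nonzero eigenvalues of a weighted star are $\pm(\sum w_i^2)^{1/2}$. By regularity there is an $n\ge0$ such that
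$$
\mathbb P\Big(\sum_{i\le n}w_i^2<E^2<\sum_{i\le n+1}w_i^2\Big)>0 .
$$
Call an edge *critical* if its component is a star with $n+1$ edges whose squared weights sum to more than $E^2$, but to less than $E^2$ without that edge. Deleting a critical edge changes $\mathcal I$ by $\chi=\operatorname{sign}E$.

Let $Z$ be the number of critical edges, and put
$$
Z'=\frac{c}{N-c}\sum_{e\text{ absent}}\mu\{w:\ e\text{ is critical when added with weight }w\}.
$$
Summing over the pair that is switched gives, for bounded $f$,
$$
\mathbb E[Zf(\mathcal I+\chi)]=\mathbb E[Z'f(\mathcal I)].
$$
In particular $\mathbb EZ'=\mathbb EZ\ge N/C$.

Altering one entry affects boundedly many components with at most $n+2$ vertices. It therefore changes $Z$ and $Z'$ by at most $C$, so both have variance $O(N)$. The Cauchy–Schwarz inequality gives
$$
|\mathbb Ef(\mathcal I+\chi)-\mathbb Ef(\mathcal I)|\le CN^{-1/2}\big(\|f(\mathcal I+\chi)\|_2+\|f(\mathcal I)\|_2\big).
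$$

Taking the indicator of a half-line gives $P(K;E)\le CN^{-1/2}$ for all $K$. Hence $\Delta>0$. Taking the indicator of an interval then gives
$$
\sqrt N\,|P(K;E)-P(K';E)|\le C\big(|K-K'|/\sqrt N\big)^{1/2}.
$$
Thus $\sqrt NP(K;E)$ is within $C\sqrt\delta$ of its average over a window of length $\delta\sqrt N$. The central limit theorem evaluates this average uniformly in $K$. Letting $\delta\to0$ proves (1) and completes the proof of Theorem 1. ∎

## IV. AN APPLICATION TO A DILUTED SPIN GLASS

Consider the diluted spherical model [19], with energy $\mathcal H(x)=\frac12x\cdot Jx$ on the sphere $|x|^2=N$. At a point with $\mathcal H(x)=NE/2$, the Hessian is the restriction of $J-E$ to the tangent space. By interlacing, its index is $\mathcal I$ or $\mathcal I-1$.

Within one sample, the index is therefore constant up to one unit over the whole energy surface. For regular $E$, Theorem 1 shows that between samples it has Gaussian fluctuations of variance asymptotic to $\Delta N$, however the point is chosen.

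In [1], the physical conclusions were drawn from the fact that indices differing by a bounded amount become equally probable. For the diluted matrix at a regular energy, (1) gives
$$
\frac{P(K+r;E)}{P(K;E)}\longrightarrow1\qquad\text{if }K-\mathbb E\mathcal I=O(\sqrt N)\text{ and }r=o(\sqrt N).
$$
This property thus survives dilution, on a much wider range than the $o(\sqrt{\log N})$ given by the Gaussian form in [1].

## V. CONCLUSIONS

At every regular energy, the index of a sparse Erdős–Rényi matrix has linear variance and is Gaussian down to its individual values. This holds for every fixed mean degree and every law of the nonzero weights. The spectral type of the limiting operator plays no role in the proof.

The non-regular energies are not covered. They always include $E=0$, and for the plain adjacency matrix they include every integer. Lemma 3 fails at these points, because the spectrum has atoms there. We also obtain no rate of convergence, and we have not matched (13) with the replica expression in [3]. Weighted random regular graphs, also considered in [3], have no hanging trees and would need another source of randomness.

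## APPENDIX A

Here we prove Lemma 2. At first let $\zeta=E$ and let all weights equal $w_0$. Put $e=E^2/w_0^2$. A single vertex is a branch with shift $-E/e$. A star with $n$ leaves, rooted at its center, has shift $Ey_n$, where $y_n=1/(n-e)$. Fix an integer $n_0\ge2e+2$. For $n\ge n_0$,
$$
y_n\le2/n,\qquad 2y_{2n}\le y_n\le3y_{2n},\qquad y_n-y_{n+1}\le4/n^2 .
$$

Fix a large constant $\Lambda$, a target $x\in[-\Lambda,\Lambda]$, and $D=2^in_0$ with $i\ge1$. Use a bounded number of single vertices so that what remains of $x/E$ is a number $y\in[1,C]$. Expand $y-y_D$ greedily in $y_{n_0},y_{2n_0},y_{4n_0},\dots,y_D$. Each term is used a bounded number of times, and what remains of $y$ lies in $[y_D,2y_D)$. One more star, with $D/2\le n\le D$, matches this remainder within $16/D^2$.

We have built a collection of branches with $O(D)$ vertices and total shift $S=x+O(D^{-2})$. The moduli of their shifts have a bounded sum. For general $\zeta$ and general weights, the shift of a star is
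$$
\frac{w^2\zeta}{\sum_lw_l^2-\zeta^2}.
$$
Moving $\zeta$ and all weights by at most a small $\delta$ multiplies each shift by $1+O(\delta)$. So it moves $S$ by $O(\delta)$, uniformly in $D$.

Attach the whole collection to a new root. The resulting branch has shift $t=-w^2/(\zeta+S)$. Attaching this branch to one further root gives the shift $t'=-w'^2/(\zeta+t)$. As maps into the Riemann sphere, both are Lipschitz in $S$, $\zeta$ and the stem weights, in the range considered.

As $x$ varies, $-w_0^2/(E+x)$ covers the real circle except for an arc around $0$. The corresponding values of $t'$ cover it except for an arc around $-w_0^2/E$. For large $\Lambda$ these arcs are disjoint. Every point of the circle is therefore within $O(D^{-2})$ of the shift of a branch with $O(D)$ vertices.

The map $b$ sends the $q$ intervals to equal arcs. Take $D$ of order $\sqrt q$ with a large enough constant, and weights within $1/(Cq)$ of $w_0$. We can then place $b(t(E))$ in the middle third of any prescribed arc. Also $|b(t(\zeta))-b(t(E))|\le C|\zeta-E|$. By the Poisson kernel of the disc, the complement of the arc has harmonic measure at most $Cq|\zeta-E|$ seen from $b(t(\zeta))$. ∎

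## APPENDIX B

Here we prove Lemma 3. By (6), $1/|g|\le|\zeta|+\sum w_i^2|g_i|$, so it suffices to exclude large values of $g$. Suppose instead that, along some sequence $\zeta\to E$, the law of $g$ converges on the Riemann sphere to a law with mass $p>0$ at $\infty$.

Two large terms in (6) may cancel. To control this we measure $\operatorname{Im}g$ against one of its quantiles, a device also used in [20]. Taking imaginary parts in (6),
$$
\operatorname{Im}g=|g|^2\Big(\operatorname{Im}\zeta+\sum_iw_i^2\operatorname{Im}g_i\Big). \tag{B1}
$$
Fix $0<\delta<\min(p,c^{-2})$. Along the sequence, let $\Lambda\to\infty$ so slowly that $\mathbb P(|g|>\Lambda)\to p$. Choose $\tau$ with
$$
\mathbb P(|g|>\Lambda,\ \operatorname{Im}g<\tau)\le\delta\le\mathbb P(|g|>\Lambda,\ \operatorname{Im}g\le\tau).
$$
By (B1), $\operatorname{Im}\zeta/\tau\le\Lambda^{-2}\to0$.

Pass to a subsequence along which the pairs $(g,\operatorname{Im}g/\tau)$ at the root and at its children converge in law, jointly with $n$ and the weights. Denote the limits by $(g,y)$ and $(g_i,y_i)$, with $y\in[0,\infty]$. The children are i.i.d. copies of the root, independent of $n$ and the weights. By construction,
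$$
\mathbb P(g=\infty,\ y=0)\le\delta\le\mathbb P(g=\infty,\ y<\infty). \tag{B2}
$$
Equations (6) and (B1) give the following relations in the limit.

1. If all $g_i$ are finite, then $g=-1/(E+\sum w_i^2g_i)$, which is nonzero and possibly infinite.
2. If exactly one $g_i$ is infinite, then $g=0$.
3. If all $y_i$ vanish and $g$ is finite, then $y=0$.
4. If $g\ne0$ and $y=0$, or if $g=\infty$ and $y<\infty$, then all $y_i$ vanish.

Call a vertex *good* if its $g$ is finite and its $y$ is zero. Let $\gamma$ be the law of $g$ restricted to the event that the root is good. Let $\mathcal E$ be the event that all children are good. The law of $g$ restricted to $\mathcal E$ is $\Psi(\gamma)$, the image of
$$
\sum_{n\ge0}\frac{e^{-c}c^n}{n!}\,(\mu\otimes\gamma)^{\otimes n}
$$
under $(w_i,g_i)_i\mapsto-1/(E+\sum w_i^2g_i)$.

Consider the disjoint events $\{\text{root good},\ g\ne0\}$ and $\{g=\infty,\ y<\infty\}$. By relations 2 and 4, either can occur outside $\mathcal E$ only if at least two children have $g_i=\infty$ and $y_i=0$. By (B2), this has probability at most $c^2\delta^2/2<\delta$. Using relations 1 and 3, and (B2) again, we obtain
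$$
\gamma=\Psi(\gamma)|_{\mathbb C}+\gamma\{0\}\,\delta_0+\rho,\qquad \rho\ge0,\qquad|\rho|<\Psi(\gamma)\{\infty\}. \tag{B3}
$$
Here $\delta_0$ is the unit mass at $0$, and $|\cdot|$ denotes total mass.

Iterate the monotone map $\gamma'\mapsto\Psi(\gamma')|_{\mathbb C}+\gamma\{0\}\delta_0$ from the zero measure. The iterates increase to a fixed point $\gamma_0\le\gamma$. A child with value $0$ can be deleted from (6). By induction, each iterate is therefore a mixture of $\delta_0$ and of the laws of $g_T(E)$ for finite trees $T$ with i.i.d. weights. Since $E$ is regular, $\Psi(\gamma_0)\{\infty\}=0$.

Put $\beta=\gamma-\gamma_0$, which is nonzero by (B3). Expand $\Psi(\gamma_0+\beta)$ and single out one child of type $\beta$. This gives
$$
\Psi(\gamma)-\Psi(\gamma_0)=\lambda\,\beta\Pi
$$
for a constant $\lambda$, where $\Pi$ is the Markov kernel
$$
x\longmapsto-\frac1{E+w^2x+\xi_0+\xi_1}.
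$$
The variables $w,\xi_0,\xi_1$ are independent and finite. The weight $w$ has law $\mu$. The term $\xi_0$ is the sum of $w_i^2g_i$ over a Poisson process of intensity $c\,\mu\otimes\gamma_0$, and $\xi_1$ collects the other children of type $\beta$.

By (B3), $\beta=\lambda(\beta\Pi)|_{\mathbb C}+\rho$. Comparing masses,
$$
\lambda|\beta|=|\beta|-|\rho|+\Psi(\gamma)\{\infty\}>|\beta|,
$$
so $\lambda>1$. Let $X_0,X_1,\dots$ be the chain with kernel $\Pi$ and initial law $\beta/|\beta|$. Iterating $\beta\ge\lambda(\beta\Pi)|_{\mathbb C}$ gives
$$
\mathbb P(X_1,\dots,X_k\text{ all finite})\le\lambda^{-k}. \tag{B4}
$$

Now condition on everything except the variable $\xi_0$ of the first step. Every step is a Möbius bijection of the sphere. Hence at most $k$ values of $\xi_0$ send the chain to $\infty$ within $k$ steps. Apply Lemma 2 with $q=k+1$. One of its intervals contains none of these values.

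The measure $\gamma_0$ dominates the law of $g_{\mathcal T}(E)$ restricted to finite $\mathcal T$. The branch of Lemma 2 has $O(\sqrt k)$ vertices. With probability at least $e^{-C\sqrt k\log k}$, the Poisson process defining $\xi_0$ therefore has exactly one point, and its shift lies in that interval. So the left side of (B4) is at least $e^{-C\sqrt k\log k}$. For large $k$ this contradicts $\lambda>1$. ∎
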